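\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\pen}{\operatorname{pen}}

\title{Minimax Regret in Contextual Low-Rank Tensor Bandits}
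\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider contextual bandits whose mean rewards form a low-rank tensor with $d$ context modes and $m$ decision modes, each of size $n$. There are $K=n^m$ arms and only $\cO(n)$ parameters. The minimax regret was known only to lie between the additive rate $\sqrt{(n+K)T}$ and the multiplicative rate $\sqrt{nKT}$. We prove that the additive rate is unattainable whenever $d>m$. For $d\ge m+2$ the multiplicative rate has the optimal exponent: for every $\delta>0$, some constant rank forces regret $n^{-\delta}\sqrt{nKT}$ at long horizons. For all $d$ and $m$ we also determine, up to $n^{o(1)}$ factors and at long horizons, the cumulative regret at rank one and the simple regret at every fixed rank. They are $\sqrt{DT}$ and $\sqrt{D/T}$, where $D=\max\{K,nK^{1-1/d}\}$.
\end{abstract}

\section{Introduction}

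\subsection{Low-Rank Tensor Bandit Problems}

An advertising platform sees a user, a page and a time slot, and then picks an advertisement. The mean rewards form a table with one mode per attribute, which is far too large to learn entry by entry. \citet{Zhou} proposed to model this table as a low-rank tensor in which some modes are contexts, set by the environment, and the rest are decisions. They bound the regret when there is no context mode. For the contextual model they give a Bayesian algorithm and evaluate it empirically. To our knowledge, the minimax regret of the contextual model has remained open.

Suppose that there are $d$ context modes and $m$ decision modes, all of size $n$, and that the rank is constant. The learner has $K=n^m$ arms and the tensor has $\cO(n)$ parameters. Two bounds are immediate. The model contains the usual hard instances of the $K$-armed bandit, so the regret is at least of order $\sqrt{KT}\asymp\sqrt{(n+K)T}$. A general-purpose algorithm that uses nothing but the number of parameters has regret $\tO(\sqrt{nKT})$. With one decision mode these bounds read $\sqrt{nT}$ and $n\sqrt T$.

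The question is therefore whether the number of parameters and the number of arms add or multiply. \citet{Jedra} pose it for matrices ($d=m=1$), where the additive rate is known in several special cases \citep{JainPal,Lee,LuZhang}. We show that tensors behave differently.

\subsection{Main Contributions}

Our main result, Theorem~\ref{thm:main}, is that the two numbers multiply when $d\ge m+2$. For every $\delta>0$ there is a constant rank at which every policy has regret at least $n^{-\delta}\sqrt{nKT}$, for large $n$ and all $T\ge(nK)^3$. At rank $\cO(\log n)$ the factor $n^{-\delta}$ improves to $n^{-o(1)}$. For example, with one decision mode and three or more context modes, a guarantee of the form $\tO(n^{c}\sqrt T)$ for all fixed ranks exists if and only if $c\ge1$. The proof hides the optimal rule as an induced matching in a power of a Ruzsa--Szemer\'edi graph. The matching is generated along a tree, so that no guess is likely to overlap it in many edges.

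We then identify the rate in two further settings, for all $d$ and $m$. Let
\begin{equation}\label{eq:D}
s=\max\{1,\;n/K^{1/d}\},\qquad D=sK=\max\{K,\;nK^{1-1/d}\}.
\end{equation}
We give a policy, Fitting with Block Audits (FIBA), whose simple regret is $\tO(\sqrt{D/T})$ at every rank (Theorem~\ref{thm:fiba}). A variant has cumulative regret $\tO(\sqrt{DT})$ at rank one (Theorem~\ref{thm:rankone}). Neither needs incoherence, a bound on the condition number, or any knowledge of the context distribution. The saving comes from testing each arm on a small box of contexts, where the tensor has few parameters.

Both guarantees are optimal up to $n^{o(1)}$ factors at long horizons (Theorem~\ref{thm:lb}). In particular, the additive rate fails at rank one as soon as $d>m$. For a rank-one $n\times n\times n$ tensor with two context modes, the minimax regret is $n^{3/4+o(1)}\sqrt T$, up to logarithms in $T$. The proof extends the second moment method to adaptive sampling through a recursion on the signal strength.

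Taken together, the results separate the two notions of regret. For $d\ge m+2$ and large constant rank, the optimal regret per round exceeds the optimal simple regret by a factor close to $n^{m/(2d)}$. Section~\ref{sec:conclusion} lists the cases that we do not resolve.

\subsection{Related Work}

For matrices, \citet{Lee} obtain the additive rate when the contexts fall into a few groups with identical rewards, and \citet{LuZhang} make the dependence on the number of groups optimal. \citet{JainPal} obtain $\sqrt T$ regret at rank one. \citet{Jedra} prove regret $\tO(n^{3/4}\sqrt T)$ and a near-optimal sample complexity for incoherent, well-conditioned matrices. All of these works have a single context mode. Other work on tensor bandits describes the arms by known features \citep{Shi,Liu}.

The rate $\sqrt{KT\log N}$ is attainable for any class of $N$ policies or reward functions \citep{Auer,FosterRakhlin}, and is nearly optimal for the worst class of that size \citep{Agarwal}. That lower bound chooses the best arm independently in each context, which produces a reward table of high rank. It does not apply to our model.

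In tensor completion, $\tO(n)$ random entries suffice for a small average error \citep{Ghadermarzy}, whereas efficient methods for order three use about $n^{3/2}$ \citep{BarakMoitra}. Our value $D=n^{3/2}$ for $d=2$ and $m=1$ has a different source, since our lower bounds allow unlimited computation.

Our proofs borrow several tools. The basic graph in Theorem~\ref{thm:main} is due to \citet{RS} and rests on the sets of \citet{Behrend}. Hiding an induced matching in such a graph is a familiar idea in streaming lower bounds \citep{GKK}. Placing informative queries behind a fixed penalty, and bounding their number by the regret, is a standard device in partial monitoring \citep{CLS}; \citet{Salgia} use it for collaborative kernel bandits. The second moment method for spiked matrices and tensors appears in \citet{MRZ}. \citet{Simchowitz} handle adaptive queries to a spiked matrix by a different recursion, which runs over the queries. Finally, our audits trade the number of tests against their accuracy, as in Levin's work investment strategy \citep[see][]{Goldreich} and in \citet{Lee}.

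\section{Problem Formulation and Preliminaries}

We first define the model and then collect three standard tools.

\subsection{Problem Formulation}

Fix integers $d,m\ge1$ and $n\ge2$. The context set is $\cX=[n]^d$ and the arm set is $\cA=[n]^m$, with $K=|\cA|$. In round $t=1,\dots,T$, a context $x_t$ is drawn from an unknown distribution $\nu$, independently of the past. The learner sees $x_t$, pulls an arm $a_t$, and observes $y_t=f(x_t,a_t)+\xi_t$.

\begin{assumption}\label{as:rank}
The tensor $f$, of order $d+m$, has entries in $[-1,1]$ and rank at most $r$, where $r$ is known. Rank means Tucker rank: along each mode, the slices span a space of dimension at most $r$.
\end{assumption}

\begin{assumption}\label{as:noise}
Given the past, $x_t$ and $a_t$, the noise satisfies $\E e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all real $\lambda$.
\end{assumption}

Our lower bounds use uniform contexts, standard Gaussian noise, and sums of at most $r$ outer products. They therefore hold for CP rank as well.

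\subsubsection{The learning objectives}

The cumulative regret of a policy is
\[
R(T)=\E\sum_{t=1}^T\Big(\max_a f(x_t,a)-f(x_t,a_t)\Big).
\]
Alternatively, the learner may be asked to output a possibly randomized rule $\hat\pi:\cX\to\cA$ after round $T$. Its simple regret is $S(T)=\E[\max_a f(x,a)-f(x,\hat\pi(x))]$, where $x\sim\nu$ is fresh. We write $R_r^\star(T)$ and $S_r^\star(T)$ for the minimax values over all $\nu$ and all instances satisfying Assumptions~\ref{as:rank} and~\ref{as:noise}. A learner can output the rule that it used in a uniformly random round, so
\begin{equation}\label{eq:batch}
R_r^\star(T)\ge T\,S_r^\star(T).
\end{equation}
Throughout, $d$ and $m$ are fixed, and $s$ and $D$ are as in~\eqref{eq:D}. The notation $\tO$ hides factors that are polynomial in $r$ and polylogarithmic in the other parameters.

\subsection{Preliminaries on Regression and Expert Advice}

Let $\cG$ be the set of tensors of a given shape with rank at most $r$ and entries in $[-1,1]$. Suppose that the shape has at most $d+m$ modes, each of size at most $\ell$. The next two lemmas are proved at the end of Appendix~\ref{app:fiba}. In both, $c$ depends only on $d+m$.

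\begin{lemma}\label{lem:net}
For $\eta\in(0,1]$ there is an $\eta$-net $\cG_\eta\subset\cG$ in the sup norm with $\log|\cG_\eta|\le c\,r^{d+m}\ell\log(2r/\eta)$.
\end{lemma}

\begin{lemma}\label{lem:ls}
Extend the members of $\cG$ by zero outside their index set. Let $z_1,\dots,z_N$ be drawn from a fixed distribution, each independently of the past, and let $y_t=h(z_t)+\xi_t$ with $h\in\cG$ and noise as in Assumption~\ref{as:noise}. Let $\hat h$ be a least squares fit over $\cG_{1/N}$. With probability at least $1-\delta$, both $\sum_t(\hat h-h)^2(z_t)$ and $N\,\E_z(\hat h-h)^2(z)$ are at most $c\,r^{d+m}\ell\log(2rN/\delta)$.
\end{lemma}

\begin{lemma}[{\citealp{Auer}; \citealp[Theorem 4.2]{Bubeck}}]\label{lem:exp4}
Consider $T$ rounds with $J$ actions, $N$ experts, and losses in $[0,1]$ that may depend on the past. The expected regret of Exp4 against each fixed expert is at most $\sqrt{2JT\log N}$.
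\end{lemma}

Exp3 is the special case with one constant expert per action. We always run these algorithms on rewards clipped to $\pm(1+2\sqrt{\log T})$ and rescaled to losses. Clipping changes each mean by $\cO(1/T)$, so the regret in terms of mean rewards is $\cO(\sqrt{JT\log N\log T})$. Taking as experts the greedy rules of a $1/T$-net gives the general-purpose bound
\begin{equation}\label{eq:generic}
R^\star_r(T)=\tO\big(\sqrt{nKT}\big).
\end{equation}

\section{The FIBA Policy}

This section gives a policy that estimates $f$ uniformly over the arms.

\subsection{Algorithm Description}

A least squares fit to random pulls is accurate for most arms. It can be badly wrong on a few, and these may be the best ones. Refitting each arm on its own would cost $nK$ parameters in total. FIBA instead detects the badly fitted arms, which is cheaper than estimating them, and then repeats the fit on those arms alone.

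Given an accuracy $\varepsilon\in(0,1]$ and a confidence $\delta\in(0,1)$, set
\[
\Lambda=\lceil\log_2K\rceil,\qquad \eta=\frac{\varepsilon^2}{54\,r^m\Lambda^2},\qquad \beta=\Big\lceil c_0\,r^{d+m}\log\frac{2rn}{\varepsilon\delta}\Big\rceil,
\]
where $c_0$ is a large constant depending on $d+m$. All least squares fits are over the nets of Lemma~\ref{lem:ls}.

\subsubsection{The block structure}

Split $[n]$ into $\min\{n,\lfloor K^{1/d}\rfloor\}$ intervals of nearly equal length. Products of these intervals partition $\cX$ into at most $K$ blocks with sides at most $3s$. Add empty blocks until there are exactly $K$. Index both the blocks $\cX_b$ and the arms by the integers modulo $K$.

\subsubsection{Trials and audits}

Let $g$ be a candidate tensor. A \emph{trial} of length $N$ draws a uniform shift $\zeta$ and, for $N$ rounds, answers every context in $\cX_b$ with arm $b+\zeta$. Thus arm $a$ is pulled only on the block $\cX_{a-\zeta}$. The trial fits a tensor $\tilde f_a$ of order $d$ on that block by least squares, and computes
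\[
\hat e_a=\frac KN\sum_{t:\,a_t=a}\big(\tilde f_a(x_t)-g(x_t,a)\big)^2 .
\]
An \emph{audit} of $g$ has levels $j=0,\dots,\Lambda$. Let $\eta_j=2^j\eta$. Level $j$ runs $2^j\beta$ independent trials of length $N_j=\lceil\beta D/\eta_j\rceil$. Such a trial raises an \emph{alarm} for arm $a$ if $\hat e_a>2\eta_j$. An arm \emph{passes} if it receives fewer than $\beta/2$ alarms at every level. Low levels catch errors that are spread over many blocks, and high levels catch errors that sit in a few.

\begin{algorithm}[h]
\caption{Fitting with Block Audits (FIBA)}
\begin{algorithmic}
\STATE {\bfseries Input:} $r$, $\varepsilon$, $\delta$
\STATE Set $\cA'\leftarrow\cA$ and $\hat f\leftarrow0$
\FOR{stage $1,\dots,\Lambda$, as long as $\cA'\neq\emptyset$}
\STATE Pull uniformly random arms of $\cA'$ for $\lceil128\beta n/\eta\rceil$ rounds
\STATE Fit a tensor $g$ of order $d+m$ to these rounds by least squares
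\STATE Audit $g$
\STATE For each $a\in\cA'$ that passes, set $\hat f(\cdot,a)\leftarrow g(\cdot,a)$ and remove $a$ from $\cA'$
\ENDFOR
\STATE {\bfseries Output:} $\hat f$ and its greedy rule
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

\begin{theorem}\label{thm:fiba}
Under Assumptions~\ref{as:rank} and~\ref{as:noise}, FIBA uses $\tO(D/\varepsilon^2)$ rounds and, with probability at least $1-\delta$,
\[
\E_{x\sim\nu}\max_a|\hat f(x,a)-f(x,a)|\le\varepsilon .
\]
Consequently, $S_r^\star(T)=\tO(\sqrt{D/T})$.
\end{theorem}

\begin{proof}[Proof sketch]
On one block an arm has $\tO(s)$ parameters, so a trial tests all $K$ arms at a total cost of $\tO(sK)$ parameters. More than half of the remaining arms pass in each stage, and every arm that passes has a small mean squared error. Low rank turns this bound for each arm into a bound on the maximum over arms. Appendix~\ref{app:fiba} has the details.
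\end{proof}

\section{Reducing Cumulative Regret at Rank One}

FIBA pulls arms without regard to their rewards. At rank one, it can be stopped before this becomes expensive.

\subsection{FIBA with Two Groups of Arms}

A rank-one tensor factors as $f(x,a)=g(x)w(a)$. The best arm is a maximizer or a minimizer of $w$, according to the sign of $g(x)$. The variant R-FIBA first separates these two ends of the arm set, and then learns the sign and the two arms together.

The exploration stage has phases $h=0,1,\dots$ with $\varepsilon_h=2^{-h}$. Phase $h$ runs FIBA with accuracy $\varepsilon_h$ and confidence $T^{-2}$. It then pulls arbitrary arms for $\lceil2\varepsilon_h^{-2}\log(2K^2T^2)\rceil$ rounds, and lets $\hat\rho(a,a')$ be the average of $|\hat f(x_t,a)-\hat f(x_t,a')|$ over these rounds. Let $(a_+,a_-)$ maximize $\hat\rho$, with value $\hat W$. The stage ends at the first phase with $\hat W\ge60\varepsilon_h$, and returns
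\[
\cA_\pm=\{a:\hat\rho(a,a_\pm)\le\hat W/5\}.
\]
The exploitation stage runs one copy of Exp3 on $\cA_+$ and another on $\cA_-$. In each round, a copy of Exp4 with the two actions $\pm$ decides which of them pulls an arm and is updated. The experts of Exp4 are the maps $x\mapsto\prod_{i=1}^d\sigma_i(x_i)$ with $\sigma_i\in\{\pm1\}^n$. Here $x_i$ is the $i$th coordinate of $x$.

\subsection{Performance Analysis}

\begin{theorem}\label{thm:rankone}
Under Assumptions~\ref{as:rank} and~\ref{as:noise} with $r=1$, the cumulative regret of R-FIBA is $\tO(\sqrt{DT})$.
\end{theorem}

\begin{proof}[Proof sketch]
Let $W$ be the mean gap between the best and the worst arm. Exploration lasts $\tO(D/W^2)$ rounds and costs at most $W$ per round. Afterwards the two groups are well separated, and the regret is $\tO(\sqrt{nT}+\sqrt{KT})$. Appendix~\ref{app:rankone} has the details.
\end{proof}

\section{Regret Lower Bounds}

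The first lower bound matches Theorems~\ref{thm:fiba} and~\ref{thm:rankone}.

\begin{theorem}\label{thm:lb}
There is an absolute constant $c>0$ such that, for all $d,m,r\ge1$, $n\ge160$ and $T\ge d\,n^{\max\{d,m\}}\log n$,
\[
S_r^\star(T)\ge c\,2^{-\sqrt{\log_2n}}\sqrt{D/T}
\qquad\text{and}\qquad
R_r^\star(T)\ge c\,2^{-\sqrt{\log_2n}}\sqrt{DT}.
\]
\end{theorem}

In the hard instance, one arm carries a random rank-one sign pattern. A typical arm is pulled about $T/K$ times, while a context appears only about $T/n^d$ times. The pulls of that arm must therefore spread over about $s^d$ contexts, on which a weak pattern cannot be detected. The proof is in Appendix~\ref{app:lb}.

At higher rank, part of the tensor can be spent on making the block allocation costly. This gives our main result.

\begin{theorem}\label{thm:main}
For every $m\ge1$ there is $n_0$ such that the following holds for all $d\ge m+2$ and $n\ge n_0$. Let $q$ be a positive integer with $\Xi:=2^{q^2}n^{1/q}\le n^{1/8}$. If $r\ge mq(q+2)^2+1$ and $T\ge(nK)^3$, then
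\[
R_r^\star(T)\ge\Xi^{-6m}\sqrt{nKT}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. A fixed $q>\max\{8,6m/\delta\}$ gives $R_r^\star(T)\ge n^{-\delta}\sqrt{nKT}$ for large $n$, at a rank that depends only on $m$ and $\delta$. The choice $q=\lceil(\log_2n)^{1/3}\rceil$ gives a rank $r=\cO(\log n)$ for which, by~\eqref{eq:generic},
\[
e^{-\cO(\log^{2/3}n)}\sqrt{nKT}\;\le\;R_r^\star(T)\;\le\;\operatorname{polylog}(nT)\sqrt{nKT}.
\]

\begin{remark}
Both theorems hold for all large $T$, so they cannot be circumvented by an additive term that depends only on $n$. The hard instances do contain a component whose size shrinks with $T$. They say nothing about classes in which the nonzero singular values are bounded below.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A contextual low-rank tensor bandit with more context modes than decision modes is harder than its numbers of parameters and arms suggest. The quantity $D$ governs the simple regret at every fixed rank and the cumulative regret at rank one. For $d\ge m+2$, the exponent of $n$ in the cumulative regret tends, as the rank grows, to that of an algorithm that uses only the number of parameters.

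We do not determine the cumulative regret for $r\ge2$ when $d\le m+1$, nor the exact exponent at a given rank $r\ge2$ when $d\ge m+2$. Our lower bounds require polynomially long horizons. Our policies enumerate nets and are not computationally efficient.

\appendix

\section{Proof of Theorem~\ref{thm:fiba}}\label{app:fiba}

We analyze one trial, then one audit, and then the sequence of stages. Since $n\le K\le D$, the number of rounds is at most
\[
\Lambda\Big(\frac{129\beta n}{\eta}+\frac{(\Lambda+1)\beta^2D}{\eta}+4\beta K\Big)=\tO(D/\varepsilon^2).
\]
All sample sizes, and the number of events used below, are polynomial in $r$, $n$, $1/\varepsilon$ and $\beta$. For large enough $c_0$, a union bound therefore shows that all these events hold together with probability at least $1-\delta$.

We use one elementary fact. If $H_1,\dots,H_N\in[0,4]$ are i.i.d., then $\E e^{H_1/4}\le e^{\E H_1/2}$ and $\E e^{-H_1/4}\le e^{-\E H_1/8}$. By Markov's inequality, each of
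\begin{equation}\label{eq:chernoff}
\sum_tH_t\le2N\E H_1+4u,\qquad N\E H_1\le2\sum_tH_t+8u
\end{equation}
holds with probability at least $1-e^{-u}$.

\paragraph{One trial.}
Condition on the candidate $g$, and define
\[
e_a=\E_\nu(f-g)^2(x,a),\qquad e_{a,b}=K\,\E_\nu\big[(f-g)^2(x,a)\1\{x\in\cX_b\}\big].
\]
Then $e_a$ is the average of $e_{a,b}$ over the $K$ blocks. Consider a trial of length $N$ that assigns block $b$ to arm $a$. The restriction of $f(\cdot,a)$ to $\cX_b$ has rank at most $r$ and sides at most $3s$. Lemma~\ref{lem:ls}, applied to the responses $y_t\1\{x_t\in\cX_b\}$, gives
\[
\sum_{t:\,a_t=a}\big(\tilde f_a(x_t)-f(x_t,a)\big)^2\le\beta s/8 .
\]
Apply~\eqref{eq:chernoff} to $H_t=(f-g)^2(x_t,a)\1\{x_t\in\cX_b\}$ with $u=\beta/64$. Together with $(v+v')^2\le2v^2+2v'^2$, this yields
\[
\hat e_a\le4e_{a,b}+\beta D/N,\qquad e_{a,b}\le4\hat e_a+\beta D/N .
\]
At level $j$ we have $\beta D/N_j\le\eta_j$. Hence an alarm is raised if $e_{a,b}>9\eta_j$, and no alarm is raised if $e_{a,b}\le\eta_j/4$.

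\paragraph{One audit.}
The blocks assigned to a fixed arm $a$ in successive trials are independent and uniform. Suppose first that $e_a\le\eta/64$. By Markov's inequality, at most a fraction $2^{-j}/16$ of the blocks have $e_{a,b}>\eta_j/4$. The number of level-$j$ trials that select such a block is binomial with mean at most $\beta/16$. It is below $\beta/2$ except with probability $2^{-\beta/2}$. Thus $a$ passes.

Suppose next that, for some $j$, at least a fraction $2^{-j}$ of the blocks have $e_{a,b}>9\eta_j$. The number of level-$j$ trials that select one has mean at least $\beta$. It is at least $\beta/2$ except with probability $e^{-\beta/8}$, and so $a$ does not pass. For an arm that passes, this fraction is therefore below $2^{-j}$ for every $j$, and it is zero for $j=\Lambda$. It follows that
\begin{equation}\label{eq:pass}
e_a\le9\eta+\sum_{j=0}^{\Lambda-1}2^{-j}\cdot9\eta_{j+1}\le27\Lambda\eta .
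\end{equation}

\paragraph{The stages.}
By Lemma~\ref{lem:ls}, the average of $e_a$ over $\cA'$ is at most $\eta/128$. Fewer than half of the arms of $\cA'$ then have $e_a>\eta/64$, and all the others pass. So $\cA'$ is empty after $\Lambda$ stages.

Fix a stage. The representation in the proof of Lemma~\ref{lem:net} shows that the functions $f(\cdot,a)$ span a space of dimension at most $r^m$, and the same holds for $g$. Let $\varphi_1,\varphi_2,\dots$ be an orthonormal basis in $L^2(\nu)$ for the span of the functions $(f-g)(\cdot,a)$. It has at most $2r^m$ elements. By Cauchy--Schwarz, $(f-g)^2(x,a)\le e_a\sum_i\varphi_i(x)^2$ on the support of $\nu$. By~\eqref{eq:pass}, the maximum of the left side over the arms that pass has expectation at most $54r^m\Lambda\eta$. Summing over the stages gives
\[
\E_\nu\max_a(\hat f-f)^2(x,a)\le54r^m\Lambda^2\eta=\varepsilon^2 .
\]
Jensen's inequality gives the first claim. The greedy rule of $\hat f$ then loses at most $2\varepsilon$. The second claim follows by taking $\delta=1/T$ and $\varepsilon=\tO(\sqrt{D/T})$, and is trivial if this value exceeds $1$. \qed

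\subsection{Proof of Lemma~\ref{lem:net}}

Let $h\in\cG$ have $p$ modes. Along each mode, choose slices that form a basis of maximum volume for the span of all slices. By Cramer's rule, every slice is a combination of the chosen ones with coefficients in $[-1,1]$. Expanding one mode after another gives
\[
h(i_1,\dots,i_p)=\sum_{j\in[r]^p}Q(j)\prod_{k=1}^pU_k(i_k,j_k),
\]
where $Q$ is a subtensor of $h$ padded with zeros, and all entries of $Q$ and $U_k$ lie in $[-1,1]$. There are at most $r^p+pr\ell$ parameters. The right side is $(p+1)r^p$-Lipschitz in them for the sup norm. Partition the parameter cube into cells of side at most $\eta/((p+1)r^p)$, and keep one member of $\cG$ from each cell that represents one. \qed

\subsection{Proof of Lemma~\ref{lem:ls}}

Let $u=\log(3|\cG_{1/N}|/\delta)$ and $V(g)=\sum_t(g-h)^2(z_t)$. Assumption~\ref{as:noise} and Markov's inequality show that, with probability at least $1-2\delta/3$,
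\[
2\Big|\sum_t\xi_t(g-h)(z_t)\Big|\le\tfrac12V(g)+4u\qquad\text{for all }g\in\cG_{1/N}.
\]
Let $h_0$ be the net point closest to $h$, so that $V(h_0)\le1/N$. The squared loss of $\hat h$ is at most that of $h_0$, which gives $V(\hat h)\le3V(h_0)+16u$. Next apply the second inequality in~\eqref{eq:chernoff} to every net point. Except with probability $\delta/3$, it gives $N\E_z(\hat h-h)^2\le2V(\hat h)+8u$. Lemma~\ref{lem:net} bounds $u$. \qed

\section{Proof of Theorem~\ref{thm:rankone}}\label{app:rankone}

We bound the two stages separately. Write $f(x,a)=g(x)w(a)$, and let
\[
\rho(a,a')=\E_\nu|g|\cdot|w(a)-w(a')|,\qquad W=\max_{a,a'}\rho(a,a')\le2 .
\]
We may assume $W>0$. By Theorem~\ref{thm:fiba} and Hoeffding's inequality, with probability at least $1-2/T$ every completed phase $h$ has $|\hat\rho-\rho|\le3\varepsilon_h$ for all pairs of arms. The complement of this event adds $\cO(1)$ to the regret.

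\paragraph{Exploration.}
Given the past, any round has expected regret at most $W$. Phase $h\ge1$ begins only if $W\le63\varepsilon_{h-1}$. The stage therefore lasts at most $\min\{T,\tO(D/W^2)\}$ rounds. Its regret is at most $\min\{WT,\tO(D/W)\}=\tO(\sqrt{DT})$.

\paragraph{The two groups.}
At the last phase, $|\hat\rho-\rho|\le\hat W/20$. Hence $\rho(a_+,a_-)\ge0.95\hat W$ and $W\le1.05\hat W$. After changing the signs of both $g$ and $w$ if necessary, $w(a_+)>w(a_-)$. Let $a_+^*$ maximize $w$ and let $a_-^*$ minimize it. Since $\rho$ is a distance along a line, $\rho(a_\pm^*,a_\pm)\le0.1\hat W$, and so $a^*_\pm\in\cA_\pm$. Every arm of $\cA_\pm$ is within $\rho$-distance $\hat W/4$ of $a_\pm$. The groups are thus at distance at least $0.45\hat W\ge W/3$, that is,
\begin{equation}\label{eq:sep}
\min_{a\in\cA_+}w(a)-\max_{a\in\cA_-}w(a)\ge\tfrac13\big(w(a_+^*)-w(a_-^*)\big).
\end{equation}

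\paragraph{Exploitation.}
Condition on the first stage. Since $g$ is an outer product, some expert agrees with the sign of $g$ wherever $g\ne0$. Let $\iota_t^*$ be its advice in round $t$, and let $\iota_t$ be the choice of Exp4. Let $F_t(\iota)$ be the mean of $f(x_t,a)$ when $a$ is drawn from the current distribution of copy $\iota$. By~\eqref{eq:sep},
\[
\max_af(x_t,a)-f(x_t,a^*_{\iota_t})
=|g(x_t)|\big(w(a_+^*)-w(a_-^*)\big)\1\{\iota_t\neq\iota_t^*\}
\le3\big(F_t(\iota_t^*)-F_t(\iota_t)\big).
\]
By Lemma~\ref{lem:exp4} with $2$ actions and $2^{dn}$ experts, the right side has expected sum $\tO(\sqrt{nT})$. The rest of the regret is $\sum_t(f(x_t,a^*_{\iota_t})-f(x_t,a_t))$. This is the total regret of the two copies of Exp3 against the arms $a^*_\pm$, where an idle copy is given zero losses. Its expectation is $\tO(\sqrt{KT})$. Since $n\le K\le D$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

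By~\eqref{eq:batch}, it suffices to bound the simple regret at rank one. We reduce this to the detection of a random sign pattern from adaptive queries.

\subsection{Establishing the lower bound}

Let $\sigma(x)=\prod_{i=1}^d\sigma_i(x_i)$, where $\sigma_1,\dots,\sigma_d$ are independent and uniform in $\{\pm1\}^n$. The following lemma is proved in the next subsection. Note that $s>1$ implies $d>m$, and hence $d\ge2$.

\begin{lemma}\label{lem:adaptive}
A randomized procedure adaptively queries points $x\in\cX$, and each query returns $\theta(x)$ plus fresh standard Gaussian noise. Let $N(x)$ be the number of queries at $x$. Suppose that, whatever the procedure observes,
\[
\sum_xN(x)\le Ms\qquad\text{and, if }s>1,\qquad\max_xN(x)\le Ms^{1-d}.
\]
Let $h=\lceil\sqrt{\log_2s}\rceil+4$ and $\epsilon^2=4^{-h-1}/M$. Then the law of the transcript under $\theta=0$ and its law under $\theta=\epsilon\sigma$, averaged over $\sigma$, are within total variation distance $0.1$.
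\end{lemma}

Fix a policy, and let $\bP_0$ denote its law when $f=0$. Let $T_a$ be the number of pulls of arm $a$. Let $p_a$ be the probability that the output rule selects $a$ on a uniform context. By averaging, some arm $a^*$ has $\E_0[T_{a^*}/T+p_{a^*}]\le2/K$. Set $M=20T/D$, take $\epsilon$ from the lemma, and let
\[
f(x,a)=\epsilon\,\sigma(x)\1\{a=a^*\}.
\]
This tensor has rank one. Also $\epsilon\le1$, because $T\ge n^{\max\{d,m\}}\ge D$.

Stop the policy just before it would pull $a^*$ more than $20T/K=Ms$ times. If $s>1$, also stop it just before it would pull $a^*$ more than $20T/n^d=Ms^{1-d}$ times in one context. The contexts and the rewards of the other arms do not depend on $\sigma$, so we may regard them as internal randomness. The stopped policy is then a procedure as in Lemma~\ref{lem:adaptive}.

Let $E$ be the event that the policy is not stopped and $p_{a^*}\le1/4$. Under $\bP_0$, Markov's inequality bounds the probability of the first kind of stop by $0.1$, and the probability of $p_{a^*}>1/4$ by $8/K\le0.05$. By a Chernoff bound, the probability that some context appears more than $20T/n^d$ times is at most $n^d2^{-20T/n^d}\le0.05$. Hence $\bP_0(E)\ge0.8$. By the lemma, $E$ has probability at least $0.7$ on the random instance.

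By symmetry, with probability at least $1/2$ the pattern $\sigma$ is positive on at least half of the contexts. This event and $E$ occur together with probability at least $0.2$, and then the output rule loses at least $\epsilon/4$. Therefore
\[
S_1^\star(T)\ge\frac{\epsilon}{20}\ge\frac{2^{-\sqrt{\log_2n}-6}}{20}\sqrt{\frac{D}{20T}} ,
\]
which proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:adaptive}}

The usual second moment calculation needs the counts $N(x)$ to be independent of the signal. We restore this independence at the price of a second detection problem with twice the amplitude, and then iterate.

The likelihood ratio of the transcript under $\theta$, relative to $\theta=0$, is
\[
L_\theta=\exp\sum_t\big(\theta(x_t)y_t-\theta(x_t)^2/2\big),
\]
where the sum is over the queries. For a real function $\alpha$ on $\cX$, let $\bar L_\alpha=\E_\sigma L_{\alpha\sigma}$. For $j\ge0$, define
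\[
F_j=\sup\big\{\log\E_0\bar L_\alpha^2\;:\;M\|\alpha\|_\infty^2\le4^{-j-1}\big\}.
\]
The total variation distance in question is at most $\frac12\sqrt{e^{F_h}-1}$. It suffices to prove $F_h\le0.01$.

Let $\tau$ be an independent copy of $\sigma$. Then $\sigma$ and $\sigma\tau$ are also independent copies of each other. Since $L_\theta L_{\theta'}=L_{\theta+\theta'}\exp\sum_xN(x)\theta(x)\theta'(x)$, we have
\begin{equation}\label{eq:second}
\E_0\bar L_\alpha^2=\E\big[Ge^Z\big],\qquad G=\bar L_{\alpha(1+\tau)},\qquad Z=\sum_xN(x)\alpha(x)^2\tau(x).
\end{equation}
Here $\E$ is over $\tau$ and an independent transcript generated under $\theta=0$.

Let $\alpha$ be admissible for $F_j$. Since $\E G=1$ and $|Z|\le4^{-j-1}s$, we get $F_j\le4^{-j-1}s$. This settles the case $s=1$. Assume from now on that $s>1$ and $j\ge1$, and put $A=4^j$.

We first bound $\E e^{AZ}$. Given the transcript, $AZ$ is a mean-zero multilinear polynomial of degree $d$ in independent signs. Its coefficients are nonnegative, sum to at most $s/4$, and are each at most $s^{1-d}/4$. Thus $|AZ|\le s/4$ and $\|AZ\|_2\le s^{1-d/2}/4$. The hypercontractive inequality states that $\|P\|_p\le(p-1)^{d/2}\|P\|_2$ for every such polynomial $P$ and every $p\ge2$ \citep[Theorem 9.21]{ODonnell}. We use it for $p\le s$, and the sup bound for $p>s$. Since $d\ge2$, both give $\|AZ\|_p\le p/4$. Therefore
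\[
\E e^{AZ}\le1+\sum_{p\ge2}\frac{(p/4)^p}{p!}\le1+\sum_{p\ge2}(e/4)^p\le e .
\]

We next bound a moment of $G$. For every $\tau$, the function $\alpha(1+\tau)$ is admissible for $F_{j-1}$, so $\E G^2\le e^{F_{j-1}}$. Jensen's inequality under the density $G$ gives $\E G^{A/(A-1)}\le(\E G^2)^{1/(A-1)}$. H\"older's inequality in~\eqref{eq:second} now yields
\[
F_j\le4^{-j}\,(F_{j-1}+1).
\]
Starting from $F_0\le s/4$, induction gives $F_j\le s\,2^{-j(j+1)}+2\cdot4^{-j}$ for all $j\ge1$. At $j=h$ this is at most $2^{-20}+2^{-7}\le0.01$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The hard instance is the sum of a known penalty and a weak hidden outer product. The penalty vanishes on the edges of a graph between contexts and arms. On these edges, the hidden term is supported on a random induced matching, and its sign is set by two further context modes. A learner that avoids the penalty hits the matching too rarely to detect the signs, and without the signs it cannot locate the matching.

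\subsection{Preliminaries on induced matchings}

The hypothesis $\Xi\le n^{1/8}$ implies $q>8$ and $n^{1/q^2}\ge256$. For every $q$ we have $\Xi\ge2^{(\log_2n)^{2/3}}$. So for $n\ge n_0$, the number $\Xi$ exceeds any fixed constant and any fixed power of $\log n$. Define
\[
C=\lfloor n^{1/q^2}/3\rfloor,\qquad\cU=([2C]^q)^q,\qquad\cV=([3C]^q)^q .
\]
An element of $\cU$ or $\cV$ is a string of $q$ vectors. We have $C^q\le n^{1/q}$ and
\begin{equation}\label{eq:sizes}
n/\Xi^2\le3^{-q^2}n\le|\cU|\le|\cV|\le n .
\end{equation}
By the pigeonhole principle, there is an integer $\mu$ for which $\cB=\{b\in[C]^q:\|b\|^2=\mu\}$ has at least $C^{q-2}/q$ elements. For $u\in\cU$ and $v\in\cV$, let
\[
\pen(u,v)=\sum_{\ell=1}^q\big(\|v_\ell-u_\ell\|^2-\mu\big)^2 .
\]
We need three properties of this function.
\begin{itemize}
\item It is an integer between $0$ and $81q^3C^4\le81\sqrt\Xi$.
\item Every $u$ has a $v$ with $\pen(u,v)=0$. Take $v_\ell=u_\ell+b$ for any $b\in\cB$.
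\item It is a sum of $q(q+2)^2$ products of a function of $u$ and a function of $v$. Indeed, $\|v_\ell-u_\ell\|^2-\mu$ is a sum of $q+2$ such products.
\end{itemize}

We now generate a random set $\cM\subset\cU\times\cV$ as the leaves of a tree of depth $q$. A node at depth $\ell$ is a pair of strings of length $\ell$, and the root is the pair of empty strings. Each node at depth less than $q$ draws its own independent uniform $z\in[C]^q$. It has one child for each $b\in\cB$, obtained by appending $z+b$ to the first string and $z+2b$ to the second. Let $\cL\subset\cU$ and $\cR\subset\cV$ be the projections of $\cM$.

Every leaf has zero penalty. Consider two distinct leaves $(u,v)$ and $(u',v')$, and the first position $\ell$ at which their paths differ. For a common $z$ and some $b\neq b'$, we have $u_\ell=z+b$, $u'_\ell=z+b'$ and $v'_\ell=z+2b'$. Thus $u\ne u'$, and
\[
\|v'_\ell-u_\ell\|^2=\|2b'-b\|^2=\mu+2\|b-b'\|^2>\mu .
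\]
This proves that
\begin{equation}\label{eq:induced}
\cM=\{(u,v)\in\cL\times\cR:\pen(u,v)=0\},
\qquad
|\cL|=|\cB|^q\ge\frac{|\cU|}{2^{q^2}q^qC^{2q}}\ge\frac{|\cU|}{\Xi^2}.
\end{equation}

Let $\cM_1,\dots,\cM_m$ be independent copies of $\cM$, with projections $\cL_i$ and $\cR_i$. Call a pair $(\mathbf u,\mathbf v)\in\cU^m\times\cV^m$ \emph{matched} if $(u^i,v^i)\in\cM_i$ for every $i$. The next lemma says that no fractional guess puts much weight on matched pairs. We prove it at the end of this appendix.

\begin{lemma}\label{lem:hit}
Let $\omega\ge0$ be a fixed function on $\cU^m\times\cV^m$ with $\sum_{\mathbf v}\omega(\mathbf u,\mathbf v)\le1$ for every $\mathbf u$. With probability at least $1-mn^{m-1}e^{1-\sqrt\Xi}$, the total weight of the matched pairs is at most $\Xi^{2m}$.
\end{lemma}

\subsection{Establishing the lower bound}

\paragraph{The instances.}
By~\eqref{eq:sizes}, we can fix a surjection $[n]\to\cV$, and a map $[n]\to\cU$ whose fibers differ in size by at most one. Under the second map, a uniform index takes each value with probability between $1/(2|\cU|)$ and $2/|\cU|$. Through these maps, an arm $a$ determines $\mathbf v\in\cV^m$, and the first $m$ coordinates of a context $x$ determine a \emph{label} $\mathbf u\in\cU^m$. We call $(x_{m+1},x_{m+2})\in[n]^2$ the \emph{site} of $x$. Any further coordinates are ignored. Set
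\[
\Gamma=\frac{\Xi^{3m}T}{n^{m+2}},\qquad H=\Xi^{2m}\Gamma,\qquad G=\frac{T}{\Xi^{3m}},\qquad\epsilon^2=\frac1{4nH}=\frac{nK}{4\,\Xi^{5m}T}.
\]
From $T\ge(nK)^3$ and $\Xi^8\le n$ we obtain
\begin{equation}\label{eq:params}
\Gamma\ge n,\qquad G\ge n,\qquad n^2H\le G,\qquad\epsilon\le1/\Xi,\qquad\epsilon^3T\le0.04 .
\end{equation}
Let $\sigma$ and $\sigma'$ be uniform in $\{\pm1\}^n$, independent of each other and of the matchings. Define
\begin{align*}
f_0(x,a)&=-\frac1\Xi\sum_{i=1}^m\pen(u^i,v^i),\\
f_1(x,a)&=f_0(x,a)+\epsilon\,\sigma(x_{m+1})\,\sigma'(x_{m+2})\prod_{i=1}^m\1\{u^i\in\cL_i\}\1\{v^i\in\cR_i\}.
\end{align*}
Both tensors are sums of at most $mq(q+2)^2+1$ outer products. Their entries lie in $[-1,1]$, because $81m/\sqrt\Xi\le1/2$. We will show that every policy has regret at least $\epsilon G/8$, either on $f_0$ or on average over $f_1$. This proves the theorem, since
\[
\epsilon G/8=\tfrac1{16}\,\Xi^{-11m/2}\sqrt{nKT}\ge\Xi^{-6m}\sqrt{nKT}.
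\]

Call a pull \emph{costly} if $f_0(x,a)<0$, and a \emph{hit} if $(\mathbf u,\mathbf v)$ is matched. By~\eqref{eq:induced}, no hit is costly, and $f_1=f_0=0$ on every pull that is neither. For the analysis, stop the policy just before it would make more than $\epsilon T$ costly pulls, or more than $H$ hits at a single site.

\paragraph{Stopping is unlikely under $f_0$.}
We may assume that the regret on $f_0$ is below $\epsilon G/8$. Every context has an arm with $f_0=0$, so each costly pull adds at least $1/\Xi$ to this regret. The expected number of costly pulls is then at most $\Xi\epsilon G/8\le\epsilon T/20$. It exceeds $\epsilon T$ with probability at most $0.05$.

The number of rounds with a given label and a given site is binomial. By~\eqref{eq:sizes}, its mean is at most $T(2\Xi^2/n)^m/n^2\le\Gamma/2$. Except with probability $n^{m+2}e^{-\Gamma/6}\le0.05$, all these counts are at most $\Gamma$. Condition on a full, unstopped run under $f_0$ with this property. The run is independent of the matchings. For each site, apply Lemma~\ref{lem:hit} with $\omega(\mathbf u,\mathbf v)$ equal to the number of pulls of $(\mathbf u,\mathbf v)$ at that site, divided by $\Gamma$. Except with probability $mn^{m+1}e^{1-\sqrt\Xi}\le0.05$, no site has more than $\Xi^{2m}\Gamma=H$ hits. In total, the probability of stopping under $f_0$, averaged over the matchings, is at most $0.15$.

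\paragraph{Stopping is unlikely under $f_1$.}
Condition on the matchings. Let $f'$ equal $f_1$ on hits and $f_0$ elsewhere. This function serves only for comparison and need not have low rank. Let $\bP_0$, $\bP'$ and $\bP_1$ be the laws of the stopped transcript under $f_0$, $f'$ and $f_1$, averaged over $\sigma$ and $\sigma'$.

The functions $f'$ and $f_1$ differ only on costly pulls, and by at most $\epsilon$. For fixed signs, the Kullback--Leibler divergence between the two stopped transcripts is thus at most $\epsilon T\cdot\epsilon^2/2\le0.02$. By Pinsker's inequality and convexity, $\mathrm{TV}(\bP',\bP_1)\le0.1$.

To compare $\bP_0$ with $\bP'$, draw in advance a table with $\lfloor H\rfloor$ rewards for each site, and answer the hits from this table. All other rewards have the same law under $f_0$ and $f'$. The stopped transcript is therefore the same randomized function of the table in both cases, and it suffices to compare the two laws of the table. The entries at site $(j,j')$ have mean $0$ in one case and mean $\epsilon\sigma(j)\sigma'(j')$ in the other. Let $\lambda=\lfloor H\rfloor\epsilon^2\le1/(4n)$, and let $Y$ and $Y'$ be independent sums of $n$ uniform signs. The $\chi^2$ divergence between the two laws satisfies
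\[
1+\chi^2=\E e^{\lambda YY'}\le\E e^{\lambda^2nY^2/2}\le(1-\lambda^2n^2)^{-1/2}\le1.04 .
\]
Hence $\mathrm{TV}(\bP_0,\bP')\le\frac12\sqrt{\chi^2}\le0.1$. Averaging over the matchings, the probability of stopping under $f_1$ is at most $0.35$.

\paragraph{The regret under $f_1$.}
Call a round \emph{favorable} if its label lies in $\cL_1\times\dots\times\cL_m$ and $\sigma(x_{m+1})\sigma'(x_{m+2})=1$. By~\eqref{eq:induced}, the first condition holds with probability at least $(2\Xi^2)^{-m}\ge8\,\Xi^{-3m}$ in each round. Except with probability $e^{-G}\le0.05$, it holds in at least $4G$ rounds. By the symmetry $\sigma\mapsto-\sigma$, there are at least $2G$ favorable rounds with probability at least $0.475$.

With probability at least $0.475-0.35=1/8$, this happens and the policy is not stopped. The policy then makes at most $n^2H\le G$ hits in total, by~\eqref{eq:params}. In a favorable round, a hit is available and has mean $\epsilon$. Every other pull has mean at most $0$, because $\epsilon\le1/\Xi$. So at least $G$ rounds each incur regret at least $\epsilon$. The regret of every round is nonnegative, and hence the expected regret is at least $\epsilon G/8$. \qed

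\subsection{Proof of Lemma~\ref{lem:hit}}

First let $m=1$. For a pair $\chi$ of strings of length $\ell$, define
\[
W(\chi)=C^{-q(q-\ell)}\sum_{(u,v)\text{ extending }\chi}\omega(u,v).
\]
The first string has $(2C)^{q(q-\ell)}$ extensions $u$, each of total weight at most $1$. Hence $W(\chi)\le2^{q^2}$. Let $Y_\ell$ be the sum of $W$ over the nodes of the tree at depth $\ell$. Then $Y_0\le\Xi$, and $Y_q$ is the weight of $\cM$.

Condition on the tree down to depth $\ell<q$. For a node $\chi$ at that depth, let $X_\chi$ be the sum of $W$ over its children. These variables are independent, and $0\le X_\chi\le|\cB|2^{q^2}\le\Xi$. Appending a given pair $(u_{\ell+1},v_{\ell+1})$ to $\chi$ produces a child only if $z=2u_{\ell+1}-v_{\ell+1}$, which has probability at most $C^{-q}$. Therefore $\E X_\chi\le W(\chi)$. By convexity, for $\lambda>0$,
\[
\E\big[e^{\lambda Y_{\ell+1}/\Xi}\,\big|\,\text{tree to depth }\ell\big]\le\exp\big((e^\lambda-1)Y_\ell/\Xi\big).
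\]
Since $e^{1/(\ell+2)}-1\le1/(\ell+1)$, the sequence $\exp\big(Y_\ell/((\ell+1)\Xi)\big)$ is a supermartingale that starts at a value of at most $e$. Markov's inequality and $q+1\le\sqrt\Xi$ give
\[
\bP(Y_q>\Xi^2)\le e^{1-\Xi/(q+1)}\le e^{1-\sqrt\Xi}.
\]

For $m>1$, write $\mathbf u=(u,\mathbf u')$ and $\mathbf v=(v,\mathbf v')$. For each of the at most $n^{m-1}$ values of $\mathbf u'$, apply the case $m=1$ to the weights $(u,v)\mapsto\sum_{\mathbf v'}\omega(\mathbf u,\mathbf v)$. Except with probability $n^{m-1}e^{1-\sqrt\Xi}$, the function
\[
\omega'(\mathbf u',\mathbf v')=\Xi^{-2}\sum_{(u,v)\in\cM_1}\omega\big((u,\mathbf u'),(v,\mathbf v')\big)
\]
satisfies $\sum_{\mathbf v'}\omega'(\mathbf u',\mathbf v')\le1$ for every $\mathbf u'$. It is independent of $\cM_2,\dots,\cM_m$, so induction on $m$ completes the proof. \qed

\end{document}
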